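# Near-Minimax Transfer Learning of a Whitening Metric by Leaving the Span of the Base Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition based transfer distance metric learning (DTDML) writes a target metric on $\mathbb R^d$ as a combination of the $md$ rank-one "base metrics" given by the eigenvectors of $m$ source metrics. Its purpose is to save labels by having $md$ unknowns instead of $d^2$. This paper determines the worst-case label requirement, up to logarithms, in the following setting. The target is the inverse within-class covariance and lies in the span of the base metrics. The side information consists of independent similar pairs whose differences are Gaussian or similarly concentrated.

We show that $O(\varepsilon^{-1}m\log^2(md/\varepsilon))$ pairs suffice to learn the target embedding with relative mean squared error $\varepsilon$. The bound holds for all sources and does not depend on the condition number of the target. The estimator solves three convex programs, and its output need not be a combination of base metrics. This freedom is necessary: for suitable sources, every method that outputs a metric in their span needs $\Omega(\sqrt{md})$ pairs. For six such sources, the two sample sizes are $O(\log^2 d)$ and $\Omega(\sqrt d)$. The upper bound extends to precision matrices with any known linear structure.

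## I. Introduction

A nearest neighbor classifier works well when its metric discounts the directions in which images of the same class vary. A classical choice with this property is the inverse within-class covariance, or whitening metric. Relevant component analysis (RCA) [2] estimates it from similar pairs. With $d$ features this takes on the order of $d$ pairs, which a new image task often cannot supply.

Luo, Liu, Tao and Xu [1] proposed to obtain the missing information from $m$ source metrics. Their method, DTDML, searches over the combinations $\sum_r\theta_ru_ru_r^T$, where the $u_r$ are source eigenvectors or random vectors. They attribute its success with few labels to having only $md$ variables. However, their generalization bound is expressed through norms and regularization parameters, and the number of variables does not appear in it.

Each pair supplies $d$ numbers, so one may hope that about $m$ pairs suffice. There are two obstacles. The variables can be concentrated on a small subspace, which is then impossible to learn. Moreover, a useful metric is often ill conditioned, so an error on that subspace can dominate every distance.

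This paper settles the question up to logarithms, for independent pair differences that are Gaussian or satisfy the concentration condition in Assumption 1. Errors are measured in the geometry of the target, on a scale where the zero metric has error $d$.

1. If the target lies in a known $n$-dimensional linear space of matrices, then $2N$ pairs give error $O(n\log^2(dN)/N)$, once $N$ exceeds a constant multiple of $\log^2(dN)$ (Theorem 1). For DTDML, $n\le md$. Besides the concentration constant, the estimator needs only an arbitrarily crude upper bound on the trace of the target.
2. For suitable sources, every metric that stays in the span has worst-case error above $d/8$ until $N$ is of order $\sqrt{md}$ (Theorem 2).
3. For suitable sources, every estimator has worst-case error of order at least $d\min(1,m/N)$ (Theorem 3).

The counting argument of [1] therefore predicts the right sample size, but in the worst case only a learner that leaves the span attains it. Our estimator, selective DTDML, finds a small set of directions that the sample cannot support and reduces their weight. The main step is to show that the same small sample identifies these directions, however ill conditioned the problem is.

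Section II reviews earlier work. Section III gives the estimator and its analysis, Section IV gives the lower bounds, and Section V concludes. Proofs are in the appendices.

## II. Related Work

### A. Distance metric learning and transfer

Generalization bounds for metric learning were obtained through stability in [3] and through uniform convergence in [4]. Regularization toward source metrics is analyzed in [1], [5], [6], and the area is surveyed in [7]. These analyses bound prediction risks in terms of norms or of the ambient dimension. They do not give a sample size proportional to the number of variables divided by $d$.

### B. Structured precision matrices

For Gaussian data our setting is a linear concentration model [8], a class that includes Gaussian graphical models. Standard high-dimensional bounds, such as [9], assume that the eigenvalues are bounded above and below. Total variation bounds for graphical models [10] avoid this assumption, but they are informative only when there are more samples than parameters.

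Three works are closest to ours. Kelner et al. [11] learn attractive and walk-summable graphical models without condition number bounds. Soloff et al. [12] prove consistency in an invariant per-dimension loss with $N\ll d$, for M-matrices whose correlations are bounded away from one. Bernstein et al. [13] determine the sample size at which the maximum likelihood estimator exists for a generic linear model. The first two results concern special families. The third concerns existence and does not bound the error. We know of no published error bound for the precision matrix in an arbitrary linear model that is informative near $N=n/d$ and free of the condition number.

Several ingredients are borrowed. The coefficient fit is a trimmed form of score matching [14], [15]. Lemma 2 is a matrix-weighted version of the leverage-reducing reweighting of Cohen et al. [16], and its proof uses a log-determinant potential of the kind found in operator scaling [17]. Leaving a linear model in order to shrink high-leverage predictions goes back to Forster and Warmuth [18].

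**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|z\|_A^2=z^TAz$. We write $\lambda_i(Y)$ for the eigenvalues of $Y$ and $Y_+$ for its positive part. The letters $c,C$ denote positive constants that depend only on the constant $K$ below, and $a\lesssim b$ means $a\le Cb$.

## III. Selective Decomposition Based Transfer Metric Learning

### A. Problem formulation

Let $\mathcal L$ be an $n$-dimensional linear space of symmetric $d\times d$ matrices. In DTDML, $\mathcal L=\operatorname{span}\{u_ru_r^T\}$, and the coefficients may have either sign.

A similar pair $(x,x')$ gives the difference $z=(x-x')/\sqrt2$. Let $\Sigma\succ0$ be its covariance. The target metric is $A=\Sigma^{-1}$. We observe $2N$ independent copies of $z$ and split them into two halves, with second moment matrices $S_1$ and $S_2$.

**Assumption 1.** The vector $\xi=A^{1/2}z$ is centered, and for some $K\ge1$,
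$$
\mathbb E\exp(\xi^TH\xi-\operatorname{tr}H)\le\exp(K^2\|H\|_F^2)
$$
for all symmetric $H$ with $\|H\|\le1/K$.

This is the Hanson–Wright property. Gaussian differences satisfy it with $K=4$. It also holds for invertible linear images of vectors with independent, centered, sub-Gaussian coordinates [19].

The loss of a learned metric $M\succeq0$ is
$$
\ell(M,A)=\sum_{i=1}^d\Big(\sqrt{\lambda_i(A^{-1}M)}-1\Big)^2
=\min_{O^TO=I}\mathbb E\big\|M^{1/2}z-OA^{1/2}z\big\|^2. \tag{1}
$$
It is the squared Bures distance [20] after whitening by the target. Since $\mathbb E\|A^{1/2}z\|^2=d$, the ratio $\ell/d$ is the relative mean squared error of the learned embedding, up to rotation. Ignoring a direction costs one, whereas overweighting a single direction can cost arbitrarily much.

### B. Optimization procedure

Fix $\rho>0$. For a weight $\Gamma\succeq0$ and a second moment matrix $S\succeq0$, define a positive definite quadratic form on $\mathcal L$ by
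$$
G_{\Gamma,S}(H)=\operatorname{tr}(\Gamma HSH)+\rho^2\|H\|_F^2 .
$$

**Definition 1 (Balanced weight).** Let $E_1,\dots,E_n$ be a basis of $\mathcal L$ that is orthonormal for $G_{\Gamma,S}$, and put
$$
D(\Gamma,S)=\sum_aE_aSE_a,\qquad V(\Gamma,S)=\Gamma^{1/2}D(\Gamma,S)\Gamma^{1/2}.
$$
The weight $\Gamma$ is *$\tau$-balanced for $S$* if $V(\Gamma,S)\preceq\tau I$.

The matrix $V$ has trace at most $n$. It is a leverage matrix that describes how the $n$ variables are shared among the $d$ directions. If $S=\sum_is_is_i^T$, then
$$
w^TD(\Gamma,S)w=\sum_i\ \max_{0\ne H\in\mathcal L}\frac{(w^THs_i)^2}{G_{\Gamma,S}(H)}. \tag{2}
$$
Thus $D$ does not depend on the basis, and it decreases when the form increases.

Furthermore, $V=TT^*$ for the map $T(H_1,H_2,\dots)=\Gamma^{1/2}\sum_iH_is_i$, where each copy of $\mathcal L$ carries the form $G_{\Gamma,S}$. Balance is therefore equivalent to
$$
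\Big\|\sum_iH_is_i\Big\|_\Gamma^2\le\tau\sum_iG_{\Gamma,S}(H_i)\qquad\text{for all }H_i\in\mathcal L .
$$
Both sides are affine in $\Gamma$. For $S=S_2$, this is a linear matrix inequality of size $nN$.

**Algorithm 1 (Selective DTDML, with parameters $\rho,\tau$).**

1. *Pilot covariance.* Set $P=B_0^{-1}$, where $B_0$ minimizes $\operatorname{tr}((S_1+\rho I)B)-\log\det B$ over positive definite $B\in\mathcal L$.
2. *Selection.* Let $\hat\Gamma$ maximize $\operatorname{tr}(P^{-1}\Gamma)$ over the weights $0\preceq\Gamma\preceq P$ that are $\tau$-balanced for $S_2$.
3. *Coefficients.* Let $\hat B$ minimize, over $B\in\mathcal L$,
$$
F(B)=G_{P,S_2}(B)-2\sum_i\min\{\lambda_i(P^{1/2}BP^{1/2}),\,2\}.
$$
4. *Output* $M=\hat B\hat\Gamma\hat B$.

Step 1 is convex and Step 2 is a semidefinite program. Step 3 is convex because, for symmetric $Y$,
$$
\sum_i\min\{\lambda_i(Y),2\}=\min_{0\preceq W\preceq I}\big[\operatorname{tr}(WY)+2\operatorname{tr}(I-W)\big]. \tag{3}
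$$
All three programs have size polynomial in $d$ and $N$, and we analyze their exact solutions. The output imitates the identity $A=A\Sigma A$. It is positive semidefinite even when $\hat B$ is not.

### C. Theoretical analysis

We allow the target to lie only approximately in $\mathcal L$. Throughout this subsection, Assumption 1 holds and
$$
A_0\in\mathcal L,\qquad \tfrac12A\preceq A_0\preceq2A,\qquad \mu=\|A^{-1/2}A_0A^{-1/2}-I\|_F^2. \tag{4}
$$
If $A\in\mathcal L$, we take $A_0=A$ and $\mu=0$. For $\delta\in(0,1/2)$, put $\Lambda=\log(2dN/\delta)$ and require
$$
N\ge C_0\Lambda^2,\qquad \tau=\frac{N}{9C_0\Lambda^2},\qquad 0<\rho\le\frac1{2N\operatorname{tr}A}, \tag{5}
$$
where $C_0$ is a sufficiently large constant depending only on $K$. No bound below deteriorates as $\rho$ decreases. Write
$$
\tau_*=9\tau,\qquad \omega=\mu+\frac{n\Lambda^2}{N}.
$$

#### 1) Pilot covariance and balanced weights

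**Lemma 1.** With probability at least $1-\delta/4$, $\ \ell(P,A_0^{-1})\le C\omega$.

This lemma does not yet give a usable metric. The pilot may be almost zero in a few directions, and its inverse is then enormous there. The next lemma shows that any pilot can be balanced by changing it in only a few directions.

**Lemma 2.** For all $P\succ0$, $S\succeq0$ and $t>0$, there is a weight $0\prec\Gamma\preceq P$ that is $t$-balanced for $S$ and satisfies
$$
\big(tI-V(\Gamma,S)\big)\big(\Gamma^{-1/2}P\Gamma^{-1/2}-I\big)=0,\qquad
\operatorname{tr}(I-P^{-1}\Gamma)\le n/t. \tag{6}
$$

Condition on the first half of the sample. Let $\Gamma_*$ be a weight given by Lemma 2 for the pilot $P$, the true covariance $\Sigma$ and the level $\tau_*$. Put $G_*=G_{\Gamma_*,\Sigma}$. The learner cannot compute $\Gamma_*$. Nevertheless, the following lemma shows that $2\Gamma_*$ dominates every weight that Step 2 could choose.

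**Lemma 3.** With probability at least $1-\delta/4$ over the second half of the sample, both of the following hold:

1. $\frac12G_*\le G_{\Gamma_*,S_2}\le2G_*$ on $\mathcal L$.
2. Every $0\preceq\Gamma\preceq P$ that is $\tau$-balanced for $S_2$ satisfies $\Gamma\preceq2\Gamma_*$.

#### 2) Error bound

The trimming in Step 3 makes the coefficient fit accurate under the unknown weight $\Gamma_*$.

**Lemma 4.** If $P$ satisfies the conclusion of Lemma 1, then $G_*(\hat B-A_0)\le C\omega$ with probability at least $1-\delta/2$ over the second half of the sample.

Combining the four lemmas gives the main result.

**Theorem 1.** Let $\mathcal L$ be any $n$-dimensional linear space of symmetric $d\times d$ matrices. Under Assumption 1 and conditions (4) and (5), the output of Algorithm 1 satisfies
$$
\ell(M,A)\le C\Big(\mu+\frac{n\log^2(2dN/\delta)}{N}\Big)
$$
with probability at least $1-\delta$, where $C$ depends only on $K$.

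In particular, suppose that $A$ lies in the span of the base metrics of any $m$ sources, and let $\varepsilon\in(0,1]$. Then $O\big(\varepsilon^{-1}m\log^2(md/(\varepsilon\delta))\big)$ similar pairs give $\ell(M,A)\le\varepsilon d$ with probability at least $1-\delta$.

**Remark 1 (Nearest neighbors).** Let $\zeta_1,\dots,\zeta_Q$ be the differences between a query and $Q$ gallery images, independent of the training pairs. Suppose that $\mathbb E\exp(\langle w,A^{1/2}\zeta_j\rangle^2/\kappa)\le2$ for all $j$ and all unit $w$. Then, with probability at least $1-\delta$,
$$
\max_j\big|\,\|\zeta_j\|_M-\|\zeta_j\|_A\big|\le\sqrt{\kappa\,\ell(M,A)\log(2Q/\delta)} .
$$
To see this, put $T=(A^{-1/2}MA^{-1/2})^{1/2}-I$, so that $\|T\|_F^2=\ell$. The $j$th difference is at most $\|TA^{1/2}\zeta_j\|$. Jensen's inequality in the eigenbasis of $T$ gives $\mathbb E\exp(\|TA^{1/2}\zeta_j\|^2/(\kappa\ell))\le2$. Markov's inequality and a union bound finish the argument. Consequently, $M$ reproduces every nearest neighbor decision of $A$ whose margin exceeds twice the displayed bound.

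**Remark 2 (Graphical models).** Let $\mathcal L$ consist of the matrices supported on a known graph of average degree $\Delta$. Then $n=d(1+\Delta/2)$, so $O((1+\Delta)\log^2d)$ Gaussian samples give any fixed relative error. This remains true when the graph has cliques larger than the sample, in which case the maximum likelihood estimator does not exist.

## IV. Worst-Case Evaluation

In this section the learner sees $N$ independent differences with law $\mathcal N(0,A^{-1})$. It knows $\mathcal L$ and may be randomized.

### A. Methods that stay in the span

**Theorem 2.** Let $g\ge1$ and $h\ge2$ be integers with $k=gh-1\ge8$. Put $m=6g$ and $d=kh$. There are $m$ source metrics on $\mathbb R^d$, each with distinct eigenvalues, whose span $\mathcal L$ of base metrics has the following property.

Let $N\le\sqrt{md}/6$, and consider any learner whose output $M$ is a positive semidefinite element of $\mathcal L$. Then there is a target $A\in\mathcal L$, of condition number at most $100d$, such that
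$$
\Pr\big(\ell(M,A)>d/8\big)\ge1-3/k .
$$

The bound holds whatever loss, penalty or tuning rule the learner uses. It also applies to $N$ labeled Gaussian images with known class means, since subtracting the means gives the same experiment. For $g=1$, a learner in the span needs $\Omega(\sqrt d)$ samples, while Algorithm 1 needs $O(\log^2d)$.

The construction contains a $k$-dimensional block that cannot be learned from so few samples. Every base metric places the same fraction of its trace on this block. A combination of base metrics therefore cannot ignore the block without ignoring everything else.

### B. Arbitrary methods

**Theorem 3.** Let $m\ge3$, and let $d\ge200$ be a multiple of $m-1$. There are $m$ source metrics such that, for every $N$ and every learner, some target $A\in\mathcal L$ of condition number at most $3$ satisfies
$$
\Pr\big(\ell(M,A)\ge c\,d\min\{1,m/N\}\big)\ge1/2 .
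$$

Thus Theorem 1 is minimax over source collections, up to its squared logarithm.

## V. Conclusion and Discussion

For a whitening metric in the span of the base metrics, learned from similar pairs that satisfy Assumption 1, we reach two conclusions. 1) Up to logarithms, the worst-case number of pairs needed for constant relative error is the number of sources. 2) For some sources this sample size can be reached only by a metric outside the span.

The results concern estimation of the whitening metric and do not address the hinge risk minimized in [1]. The lower bounds use particular sources, and other sources may be easier. We have not tested the algorithm on images, and we do not know whether the logarithms in Theorem 1 can be removed.

## Appendix A: Preliminaries

**Coordinates.** Apply the change of variables $z\mapsto A_0^{1/2}z$. Metrics transform as $B\mapsto A_0^{-1/2}BA_0^{-1/2}$, and covariances and weights as $\Gamma\mapsto A_0^{1/2}\Gamma A_0^{1/2}$. This preserves the loss and the form of the three programs, apart from their regularizers. In Appendices A–F we may therefore assume
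$$
A_0=I\in\mathcal L,\qquad \tfrac12I\preceq\Sigma\preceq2I,\qquad \|\Sigma-I\|_F^2=\mu .
$$
The term $\rho\operatorname{tr}B$ becomes $\operatorname{tr}(RB)$, where $R\succ0$ and $\operatorname{tr}R\le1/N$. The term $\rho^2\|B\|_F^2$ becomes a positive definite quadratic form $q(B)$ with $q(I)\le1/N^2$. Since Assumption 1 is rotation invariant, we may write $z=\Sigma^{1/2}\xi$.

**Quadratic forms.** Let $S$ be $S_1$ or $S_2$, and let $Y$ be a fixed matrix. Apply Assumption 1 and the Chernoff bound to the symmetric part of $\Sigma^{1/2}Y\Sigma^{1/2}$. With probability at least $1-2e^{-t}$,
$$
|\operatorname{tr}(Y(S-\Sigma))|\lesssim\|Y\|_F\sqrt{t/N}+\|Y\|\,t/N. \tag{7}
$$
For $Y\succeq0$ and $t=C\Lambda$, this gives $\operatorname{tr}(YS)\le4\operatorname{tr}Y$ when $C_0$ is large.

**Lemma 5.** Let $J$ be a $d\times n$ matrix that depends linearly on $\xi$, with $\|\mathbb EJ^TJ\|\le1$ and $\|\mathbb EJJ^T\|\le\tau_*$. Let $J_1,\dots,J_N$ be independent copies. With probability at least $1-\delta/4$,
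$$
\Big\|\frac1N\sum_iJ_i^TJ_i-\mathbb EJ^TJ\Big\|\le\frac14,\qquad
\Big\|\frac1N\sum_iJ_iJ_i^T-\mathbb EJJ^T\Big\|\le\frac{\tau_*}4 .
$$

*Proof.* The constants in this proof do not depend on $C_0$. Note that $\tau_*\ge1$ and $n\le d^2$.

We can write $\|J\|=\sup_{a\in\mathcal T}\langle a,\xi\rangle$, where $\mathcal T$ has radius at most one. The bound for Gaussian matrix series [21, Thm. 4.1.1] shows that the Gaussian width of $\mathcal T$ is at most $\sqrt{2\tau_*\log(d+n)}$.

Assumption 1 with $H$ of rank one shows that $\xi$ is sub-Gaussian. Talagrand's comparison inequality [22, Secs. 8.5–8.6] then bounds the supremum by $C(\text{width}+\sqrt t\cdot\text{radius})$ with probability at least $1-2e^{-t}$. Hence
$$
\Pr\big(\|J\|^2>C\tau_*(\Lambda+t)\big)\le2e^{-t}.
$$

Choose $b=C'\tau_*\Lambda$ so that $\Pr(\|J\|^2>b)\le e^{-4\Lambda}$, and replace $J$ by zero on this event. With probability at least $1-\delta/16$, none of the $N$ copies is changed. By Cauchy–Schwarz, each of the two expectations changes in norm by at most $C\tau_*\Lambda e^{-2\Lambda}\le C/C_0$.

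For independent copies of a matrix $0\preceq Y\preceq bI$ of size at most $d^2$, the matrix Bernstein inequality [21, Thm. 6.1.1] bounds the deviation of the average by
$$
C\Big(\sqrt{b\|\mathbb EY\|\Lambda/N}+b\Lambda/N\Big)
$$
with probability at least $1-\delta/16$. Apply this to the truncated $J^TJ$ and $JJ^T$. Since $b\Lambda/N=C'/C_0$, both claims follow for large $C_0$. ∎

## Appendix B: Proof of Lemma 1

For $B\succ0$, let $\varphi(B)=2(B-I)(B+I)^{-1}$, so that $\|\varphi(B)\|\le2$. We first show that, with probability at least $1-\delta/4$, every positive definite $B\in\mathcal L$ satisfies
$$
|\operatorname{tr}(\varphi(B)(S_1-\Sigma))|\lesssim\|\varphi(B)\|_F\sqrt{n\Lambda/N}+n\Lambda/N. \tag{8}
$$

Each entry of $\varphi(B)$ is a ratio of polynomials of degree at most $d$ in the $n$ coordinates of $B$, with positive denominator $\det(B+I)$. Compare every entry with every point of a grid of mesh $1/(d^2N)$ in $[-2,2]$. Each comparison is the sign of a polynomial of degree at most $d$.

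By Warren's theorem in the form given in [23], $s\ge n$ such polynomials have at most $(8eds/n)^n$ sign patterns. Here this number is at most $e^{Cn\Lambda}$. Choose one representative of each pattern. Every $\varphi(B)$ is then within $1/(dN)$ of a representative in Frobenius norm.

Apply (7), with $t=Cn\Lambda$, to all the representatives. On the further event $\operatorname{tr}S_1\le4d$, passing to a representative changes the left side of (8) by at most $6/N$. This proves (8).

Now let $B=B_0$, with eigenvalues $\lambda_i$. Stationarity in the direction $B-I\in\mathcal L$ gives
$$
\operatorname{tr}((S_1+R)(B-I))=\operatorname{tr}(I-B^{-1}).
$$
We have $B-I\succeq\varphi(B)$ and $\operatorname{tr}(R(B-I))\ge-1/N$. Hence $\operatorname{tr}(S_1\varphi(B))\le\operatorname{tr}(I-B^{-1})+1/N$, and therefore
$$
\chi:=\sum_i\frac{(\lambda_i-1)^2}{\lambda_i(\lambda_i+1)}
=\operatorname{tr}\varphi(B)-\operatorname{tr}(I-B^{-1})
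\le\operatorname{tr}((I-S_1)\varphi(B))+\frac1N .
$$
Since $\|\varphi(B)\|_F^2\le4\chi$, inequality (8) yields
$$
\chi\lesssim\sqrt\chi\big(\sqrt\mu+\sqrt{n\Lambda/N}\big)+n\Lambda/N .
$$
Thus $\chi\lesssim\omega$. Finally,
$$
\ell(P,I)=\|P^{1/2}-I\|_F^2=\sum_i\frac{(\lambda_i-1)^2}{\lambda_i(1+\sqrt{\lambda_i})^2}\le\chi .\qquad∎
$$

We record two consequences. Put $\beta=\operatorname{tr}(P-2I)_+$. Since $(p-2)_+\le2(\sqrt p-1)^2$, we have $\beta\lesssim\omega$. Also, for every $Y\succeq0$,
$$
\operatorname{tr}(PY)\le2\operatorname{tr}Y+\beta\|Y\|. \tag{9}
$$
For $0\preceq\Gamma\preceq P$, the choice $Y=I-P^{-1/2}\Gamma P^{-1/2}$ gives
$$
\operatorname{tr}(P-\Gamma)\le2\operatorname{tr}(I-P^{-1}\Gamma)+\beta. \tag{10}
$$

## Appendix C: Proof of Lemma 2

Represent $G_{\Gamma,S}$ as a matrix in a fixed basis of $\mathcal L$, and minimize
$$
\log\det G_{\Gamma,S}-t\log\det\Gamma\qquad\text{over }0\prec\Gamma\preceq P .
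$$
The first term is bounded below because $G_{\Gamma,S}\ge q$. The second tends to $+\infty$ as $\Gamma$ becomes singular. Hence a minimizer $\Gamma$ exists.

The gradient at $\Gamma$ is $-Z$, where $Z=t\Gamma^{-1}-D(\Gamma,S)$. Every direction $-ww^T$ is feasible, so $Z\succeq0$. This says that $\Gamma$ is $t$-balanced.

The direction $P-\Gamma$ is also feasible, so $\operatorname{tr}(Z(P-\Gamma))\le0$. Both factors are positive semidefinite, and hence $Z(P-\Gamma)=0$. Multiplying by $\Gamma^{1/2}$ on the left and $\Gamma^{-1/2}$ on the right gives the identity in (6).

By that identity, $V(\Gamma,S)$ has the eigenvalue $t$ with multiplicity at least $\operatorname{rank}(P-\Gamma)$. Moreover,
$$
\operatorname{tr}V=\sum_a\operatorname{tr}(\Gamma E_aSE_a)\le\sum_aG_{\Gamma,S}(E_a)=n .
$$
Therefore $\operatorname{tr}(I-P^{-1}\Gamma)\le\operatorname{rank}(P-\Gamma)\le n/t$. ∎

## Appendix D: Proof of Lemma 3

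Let $E_1,\dots,E_n$ be orthonormal for $G_*$, and let $J$ have columns $\Gamma_*^{1/2}E_az$. Then $\mathbb EJ^TJ\preceq I$ and
$$
\mathbb EJJ^T=V_*:=V(\Gamma_*,\Sigma)\preceq\tau_*I .
$$
The first inequality of Lemma 5 gives assertion 1. The second gives
$$
\hat V:=\Gamma_*^{1/2}\Big(\sum_aE_aS_2E_a\Big)\Gamma_*^{1/2}\succeq V_*-\frac{\tau_*}4I. \tag{11}
$$
The rest of the argument is deterministic.

Let $0\preceq\Gamma\preceq P$. Put $X=\Gamma_*^{-1/2}\Gamma\Gamma_*^{-1/2}$ and $\tilde P=\Gamma_*^{-1/2}P\Gamma_*^{-1/2}$. Suppose that the largest eigenvalue $\lambda$ of $X$ exceeds $2$, and let $w$ be a corresponding unit eigenvector. We show that $\Gamma$ is not $\tau$-balanced for $S_2$.

Let $\Pi$ be the orthogonal projection onto the range of $\tilde P-I$. By (6), $V_*\succeq\tau_*\Pi$. For $w'=(I-\Pi)w$,
$$
\lambda\|w'\|^4=\lambda\langle w,w'\rangle^2\le w'^TXw'\le w'^T\tilde Pw'=\|w'\|^2 .
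$$
Hence $\|w'\|^2\le1/2$, so $w^TV_*w\ge\tau_*/2$. By (11), $w^T\hat Vw\ge\tau_*/4$.

Next, $\Gamma\preceq\lambda\Gamma_*$ and $\lambda\ge1$ imply $G_{\Gamma,S_2}\le\lambda G_{\Gamma_*,S_2}\le2\lambda G_*$. By (2),
$$
D:=D(\Gamma,S_2)\succeq\frac1{2\lambda}\sum_aE_aS_2E_a .
$$
We also have $\Gamma\succeq\lambda\,\Gamma_*^{1/2}ww^T\Gamma_*^{1/2}$. Therefore
$$
\|V(\Gamma,S_2)\|=\|D^{1/2}\Gamma D^{1/2}\|
\ge\lambda\,w^T\Gamma_*^{1/2}D\Gamma_*^{1/2}w
\ge\tfrac12w^T\hat Vw\ge\frac{\tau_*}8>\tau .
$$
This proves assertion 2. ∎

## Appendix E: Proof of Lemma 4

Write $S=S_2$ and define
$$
F_*(B)=G_{\Gamma_*,S}(B)-2\operatorname{tr}(\Gamma_*B).
$$
We work on the event of Lemma 3. We also apply (7), with $t=C\Lambda$, to the $n+1$ matrices $P-\Gamma_*$ and $\Gamma_*E_a$. These matrices are fixed given the first half of the sample. All of these events hold together with probability at least $1-\delta/2$.

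*Comparison of the objectives.* Take $W=P^{-1/2}\Gamma_*P^{-1/2}$ in (3). Using $\Gamma_*\preceq P$ and (6), we obtain
$$
F(B)\ge F_*(B)-4n/\tau_*\qquad\text{for all }B\in\mathcal L .
$$
At $B=I$, inequalities (6), (7) and (10) give
$$
F(I)-F_*(I)=\operatorname{tr}((P-\Gamma_*)S)-2\operatorname{tr}(P-\Gamma_*)+2\beta\lesssim\omega .
$$
Since $F(\hat B)\le F(I)$, it follows that $F_*(\hat B)-F_*(I)\lesssim\omega$.

*Expansion.* Let $H=\hat B-I$, and let $q(\cdot,\cdot)$ be the bilinear form of $q$. Then
$$
F_*(\hat B)-F_*(I)=G_{\Gamma_*,S}(H)+2q(I,H)+2\operatorname{tr}(\Gamma_*H(\Sigma-I))+2\operatorname{tr}(\Gamma_*H(S-\Sigma)).
$$
The first term is at least $G_*(H)/2$. We show that each of the other three is at most $C\sqrt{\omega G_*(H)}$ in absolute value.

For the regularizer, $|q(I,H)|\le\sqrt{q(I)q(H)}\le\sqrt{G_*(H)}/N$.

For the approximation term, let $Y=(\Sigma-I)^2\Sigma^{-1}$, so that $\|Y\|\le1$ and $\operatorname{tr}Y\le2\mu$. By Cauchy–Schwarz and (9),
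$$
\big[\operatorname{tr}(\Gamma_*H(\Sigma-I))\big]^2\le\operatorname{tr}(\Gamma_*H\Sigma H)\operatorname{tr}(\Gamma_*Y)\le G_*(H)(4\mu+\beta).
$$

For the sampling term, expand $H$ in the basis $E_a$. The coefficient vector has squared norm $G_*(H)$. By (7), $\Sigma\succeq I/2$ and (9),
$$
\sum_a\big[\operatorname{tr}(\Gamma_*E_a(S-\Sigma))\big]^2
\lesssim\frac\Lambda N\sum_a\|\Gamma_*E_a\Sigma^{1/2}\|_F^2
=\frac\Lambda N\operatorname{tr}(\Gamma_*V_*)
\le\frac\Lambda N(2n+\beta\tau_*)\lesssim\omega .
$$
Cauchy–Schwarz gives the required bound.

Altogether, $G_*(H)\lesssim\omega+\sqrt{\omega G_*(H)}$, and hence $G_*(H)\lesssim\omega$. ∎

## Appendix F: Proof of Theorem 1

With probability at least $1-\delta$, the conclusions of Lemmas 1, 3 and 4 all hold.

Lemma 2, applied with $S=S_2$ and $t=\tau$, supplies a feasible point for Step 2. By optimality, $\operatorname{tr}(I-P^{-1}\hat\Gamma)\le n/\tau$. Operator monotonicity gives $\hat\Gamma^{1/2}\preceq P^{1/2}$, so $\operatorname{tr}(\hat\Gamma^{1/2}P^{1/2})\ge\operatorname{tr}\hat\Gamma$. Together with (10), this yields
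$$
\|\hat\Gamma^{1/2}-P^{1/2}\|_F^2\le\operatorname{tr}(P-\hat\Gamma)\lesssim\omega .
$$
Lemma 3 gives $\hat\Gamma\preceq2\Gamma_*$. Hence, by Lemma 4,
$$
\|\hat\Gamma^{1/2}(\hat B-I)\Sigma^{1/2}\|_F^2\le2G_*(\hat B-I)\lesssim\omega .
$$

Let $Y=\hat\Gamma^{1/2}\hat B\Sigma^{1/2}$. Its singular values are $\sqrt{\lambda_i(A^{-1}M)}$, and their sum is at least $\operatorname{tr}Y$. Thus $\ell(M,A)\le\|Y-I\|_F^2$. Finally,
$$
Y-I=\hat\Gamma^{1/2}(\hat B-I)\Sigma^{1/2}+(\hat\Gamma^{1/2}-P^{1/2})\Sigma^{1/2}+(P^{1/2}-I)\Sigma^{1/2}+(\Sigma^{1/2}-I),
$$
and each of the four terms has squared Frobenius norm at most $C\omega$. The statement for $m$ sources follows from $\mu=0$ and $n\le md$. ∎

## Appendix G: Proof of Theorem 2

Every orthonormal basis is the eigenbasis of a metric with distinct eigenvalues, so it suffices to construct bases.

*An elementary fact.* The symmetric $k\times k$ matrices are spanned by the rank-one projectors of $k+1$ orthonormal bases. One is the standard basis. For each residue $s$ modulo $k$, another consists of the vectors $(e_i\pm e_j)/\sqrt2$ with $i<j$ and $i+j\equiv s$, together with the $e_i$ for which $2i\equiv s$.

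*The sources.* Divide these $k+1=gh$ bases into $g$ groups of $h$. Identify $\mathbb R^d$ with $\mathbb R^k\otimes\mathbb R^h$. Each group gives an orthonormal basis of $\mathbb R^d$, consisting of the vectors $o\otimes e_j$ with $o$ in the $j$th basis of the group.

Let $\mathcal E=\mathbb R^k\otimes(1,\dots,1)/\sqrt h$, identified with $\mathbb R^k$, and let $\Pi$ be the projection onto $\mathcal E$. On $\mathcal E$, let $T_1$ be the cyclic shift and let $T_2=\operatorname{diag}(-1,1,\dots,1)$. Apply to each of the $g$ bases the six orthogonal maps
$$
T\oplus I_{\mathcal E^\perp},\qquad T\in\{\pm I,\pm T_1,\pm T_2\}.
$$
The resulting $m=6g$ bases are the source eigenbases.

Every source eigenvector $u$ satisfies $\|\Pi u\|^2=1/h=k/d$. Consequently,
$$
\operatorname{tr}(\Pi B)=\frac k{d-k}\operatorname{tr}((I-\Pi)B)\qquad\text{for all }B\in\mathcal L. \tag{12}
$$

Write $u=o\otimes e_j$ as $a+b$, with $a\in\mathcal E$ and $b\perp\mathcal E$. The projectors of $Ta+b$ and $-Ta+b$ sum to $2(Taa^TT^T+bb^T)$. Subtracting the case $T=I$ shows that $T_iaa^TT_i^T-aa^T\in\mathcal L$ for $i=1,2$.

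The matrices $aa^T$ span all symmetric matrices on $\mathcal E$. A symmetric matrix on $\mathcal E$ that is orthogonal to all these differences therefore commutes with $T_1$ and $T_2$, and so it is scalar. Hence $\mathcal L$ contains every traceless symmetric matrix supported on $\mathcal E$. It also contains $I$.

*The targets.* Let $\eta=k/(100d)\le1/200$. For a unit vector $v\in\mathcal E$, put
$$
A_v=(I-\Pi)+\eta\Pi+k(1-\eta)vv^T .
$$
The matrix $A_v-I$ is traceless and supported on $\mathcal E$, so $A_v\in\mathcal L$. The condition number of $A_v$ is at most $k/\eta=100d$.

*Small loss reveals $v$.* Suppose that $M\in\mathcal L$ is positive semidefinite and $\ell(M,A_v)\le d/8$. Let $Y=(A_v^{-1/2}MA_v^{-1/2})^{1/2}$, so that $\|Y-I\|_F^2\le d/8$. Since $k\le d/2$,
$$
\operatorname{tr}((I-\Pi)M)=\|Y(I-\Pi)\|_F^2\ge\big(\sqrt{d-k}-\sqrt{d/8}\big)^2\ge\frac{d-k}4 .
$$
By (12), $\operatorname{tr}(\Pi M)\ge k/4$. On the other hand,
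$$
\operatorname{tr}(\Pi M)-v^TMv=\eta\|Y(\Pi-vv^T)\|_F^2\le\eta\big(\sqrt k+\sqrt{d/8}\big)^2\le\frac{9k}{800}.
$$
Define $Z=\Pi M\Pi/\operatorname{tr}(\Pi M)$, with $Z=0$ if the denominator vanishes. We have shown that loss at most $d/8$ forces $v^TZv\ge0.95$.

*The sample does not reveal $v$.* Since $md=6k(k+1)$, we have $N\le k/2$. Draw $v$ uniformly from the unit sphere of $\mathcal E$. Let $v_1$ be its projection onto the span of $\Pi z_1,\dots,\Pi z_N$.

The likelihood depends on $v$ only through the numbers $\langle v,z_i\rangle$. Given the data and $v_1$, the vector $v-v_1$ is therefore uniform on a sphere of radius at most one in a space of dimension $k-N$. Hence
$$
\mathbb E\,v^TZv\le\mathbb E\|v_1\|^2+\frac1{k-N}.
$$

Take an orthonormal basis of $\mathcal E$ that begins with $v$. In this basis, after rescaling, the projected data matrix has first row $\alpha y^T$ and remaining rows $X$. Here $y\in\mathbb R^N$ and $X\in\mathbb R^{(k-1)\times N}$ are independent and standard Gaussian, and
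$$
\alpha^2=\frac{\eta}{\eta+k(1-\eta)}\le\frac1{100k}.
$$
By the formula for the mean of an inverse Wishart matrix,
$$
\mathbb E\|v_1\|^2=\mathbb E\,\alpha^2y^T(\alpha^2yy^T+X^TX)^{-1}y\le\frac{\alpha^2N}{k-N-2}\le\frac1{50k}.
$$
Thus $\mathbb E\,v^TZv\le2.02/k$. By Markov's inequality, the probability of loss at most $d/8$, averaged over $v$, is at most $3/k$. The same bound then holds for some fixed $v$. ∎

## Appendix H: Proof of Theorem 3

Divide the coordinates into blocks of size $b=m-1$. In every block, let source $p$ use the $p$th of the $b+1$ bases from the elementary fact in Appendix G. Then $\mathcal L$ consists of all symmetric block-diagonal matrices.

Consider the matrices $H\in\mathcal L$ with zero diagonal and entries $\pm1$ elsewhere in the blocks. There are $s=d(m-2)/2\ge md/6$ free signs, with $s\ge100$, and there are at most $s$ blocks.

A uniformly random block has norm at most $C\sqrt b$ with probability at least $0.99$ [22, Sec. 4.4]. Thus a fraction at least $0.99^s$ of the sign patterns satisfy $\|H\|\le C\sqrt m$. A Hamming ball of radius $s/4$ contains a fraction at most $e^{-s/8}$ of all patterns. Greedy selection therefore gives at least $e^{s/10}$ patterns that satisfy the norm bound and have pairwise Hamming distance at least $s/4$.

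For these patterns, put $A_H=I+aH$, where $a=c_1/\sqrt{\max\{N,m\}}$. Choose $c_1\le1/10$ small enough that $\|aH\|\le1/2$. Distinct targets satisfy
$$
\|A_H-A_{H'}\|_F^2\ge2a^2s .
$$
The Kullback–Leibler divergence of $N$ samples under $A_H$ from $N$ standard Gaussian samples is at most $N\|aH\|_F^2\le2c_1^2s$. By Fano's inequality, every test misidentifies some $H$ with probability at least $1/2$.

Suppose that $M$ has loss at most $t$ for two of these targets, $A$ and $A'$. By (1), there are orthogonal matrices $O,O'$ such that $OA^{1/2}$ and $O'A'^{1/2}$ both lie within $\sqrt{3t/2}$ of $M^{1/2}$ in Frobenius norm. Both have operator norm at most $\sqrt{3/2}$, so $\|A-A'\|_F\le6\sqrt t$.

A loss below $a^2s/18$ therefore identifies the target. Since $a^2s/18\ge c\,d\min\{1,m/N\}$, the theorem follows. ∎
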